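# Lower Bounds for Box-Totally Dual Integral Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chervet, Grappe, Lacroix, Pisanu, and Wolfler Calvo showed that the edge relaxation of the stable set polytope is box-totally dual integral (box-TDI). We bound how much tighter a box-TDI relaxation can be, allowing any number of inequalities and of auxiliary variables. For some graphs with $n$ vertices, every box-TDI relaxation of the stable set problem has integrality gap $\Omega(n^{1/3}/\log^{4/3}n)$, whereas gap $2\sqrt n$ is always attainable. For vertex covers of graphs, the worst-case gap 2 of the edge relaxation is optimal among box-TDI relaxations. For vertex covers of 3-uniform hypergraphs no constant gap is attainable, and for arbitrary hypergraphs the best worst-case gap is $2^{\Theta(n)}$. All the lower bounds hold for weights in $\{0,1\}$.

The results on graphs follow from a local-to-global theorem, which transfers lower bounds on the optima of a box-TDI polyhedron from small sets of coordinates to arbitrarily large ones.

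**Keywords:** Box-TDI polyhedron · Integrality gap · Stable set · Vertex cover

## 1 Introduction

Many combinatorial min-max theorems assert that a linear program has an integer dual optimum. A rational system $Ax\le b$ is *totally dual integral (TDI)* when the dual of $\max\{c^\top x: Ax\le b\}$ has such an optimum for every integer $c$ giving a finite maximum. It is *box-TDI* when it stays TDI under the addition of arbitrary rational bounds on the variables. The solution set of a box-TDI system is a *box-TDI polyhedron*. Examples include polymatroids and polyhedra with a totally unimodular constraint matrix; see [7, 12] and [14, Section 22.4].

The stable set polytope is box-TDI only for special graphs, the *box-perfect* ones [5, 7, 9]. In contrast, Chervet et al. [6] proved that the *edge relaxation*
$$\{x\in\mathbb R^V: x\ge \mathbf 0,\ x_u+x_v\le 1\text{ for all }uv\in E\}$$
is box-TDI for every graph $G=(V,E)$. They deduced that integer programming over box-TDI polyhedra is NP-hard. The edge relaxation is weak: its integrality gap can be $n/2$ for stable sets, and it can approach 2 for vertex covers. We ask how much better another box-TDI polyhedron can do. Since it may have exponentially many facets and need not be efficiently computable, hardness of approximation does not answer this question.

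Some lower bounds can be deduced from earlier work. A box-TDI polyhedron has a description with coefficients in $\{0,\pm1\}$ [14, Section 22.4]. For nonnegative weights, a box-TDI relaxation is therefore no stronger than the rank inequalities $x(T)\le\alpha(G[T])$, and its gap is at least the fractional chromatic number divided by the Hall ratio. This quotient is unbounded [10] and can be $(\log n)^{1-o(1)}$ [16], but it is always $O(\log n)$. In the same way, the recent construction in [17] yields gap $2-\varepsilon$ for vertex covers with arbitrary weights. These arguments give nothing for weights in $\{0,1\}$, for which the rank inequalities are exact.

Other restricted classes of relaxations have been studied. Polymatroid relaxations may need gap $\Omega(\sqrt n)$ [2], but the example is a complete multipartite graph, which is box-perfect. Arora et al. [1] used locally sparse graphs against relaxations with restricted types of inequalities, and Bazzi et al. [3] proved lower bounds for relaxations of small size. Rodríguez-Heck et al. [13] showed that persistency, another property of the edge relaxation, is essentially lost when that relaxation is strengthened.

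**Contributions.** We prove that, for every large $n$, some graph with $n$ vertices forces gap $\Omega(n^{1/3}/\log^{4/3}n)$ on all box-TDI relaxations of its stable set problem. This raises the logarithmic bound above to a polynomial one. The exponent cannot exceed $1/2$, and we do not determine its exact value.

For box-TDI relaxations contained in the edge relaxation, we obtain a tight bound. On almost all graphs, they all have gap $\Theta(n/\log n)$, just like the edge relaxation itself.

For vertex covers of graphs, we show that box-TDI relaxations cannot guarantee any gap below 2, even for weights in $\{0,1\}$. The result of [6] does not extend to hypergraphs, even approximately: the best gap of a box-TDI relaxation is unbounded over 3-uniform hypergraphs, and its maximum over all hypergraphs with $n$ vertices is $2^{\Theta(n)}$.

**Outline.** Section 2 gives the definitions, a rounding lemma, and the graphs used in our constructions. Section 3 establishes inequalities between the optima of a box-TDI polyhedron, including the local-to-global theorem. Section 4 applies them to stable sets and vertex covers.

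## 2 Preliminaries

### 2.1 Polyhedra and relaxations

Let $V$ be a finite set. For $T\subseteq V$, we write $\chi^T$ for the characteristic vector of $T$ and $x(T)$ for $\sum_{v\in T}x_v$.

A *relaxation* of a nonempty family $\mathcal S$ of subsets of $V$ is a rational polyhedron $P\subseteq\mathbb R^V\times\mathbb R^d$, with $d\ge0$, whose projection onto $\mathbb R^V$ contains $\chi^S$ for each $S\in\mathcal S$. The projection may contain other integer points. For $c\in\mathbb Q^V$ and $T\subseteq V$, let
$$h(c)=\max\{c^\top x:(x,x')\in P\},\qquad g(c)=\min\{c^\top x:(x,x')\in P\},$$
$$f(T)=h(\chi^T),\qquad g(T)=g(\chi^T).$$

When $\mathcal S$ is the family of stable sets of a graph, the *gap* of $P$ is the least $\rho$ such that $h(c)\le\rho\max_{S\in\mathcal S}c(S)$ for all $c\ge\mathbf 0$. When $\mathcal S$ is the family of vertex covers of a graph or hypergraph, it is the least $\rho$ such that $\min_{S\in\mathcal S}c(S)\le\rho\, g(c)$ for all $c\ge \mathbf 0$. The gap is infinite if no such $\rho$ exists. The *binary gap* is defined in the same way with $c\in\{0,1\}^V$, so it never exceeds the gap.

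Adding the constraints $\mathbf 0\le x\le\mathbf 1$ to a box-TDI relaxation gives a box-TDI relaxation and increases neither gap. *We therefore assume that all relaxations satisfy these constraints.* Then $h$ and $g$ are finite and positively homogeneous, $h$ is subadditive, and $g$ is superadditive. On sets, $f$ and $g$ are nonnegative and nondecreasing.

Our lower bounds use box-TDIness through the following result.

**Theorem 1 (Cook [8], see also [14, Theorem 22.9]).** *Let $P$ be a box-TDI polyhedron and $c$ a rational vector. There is an integer vector $\tilde c$ with $\lfloor c\rfloor\le\tilde c\le\lceil c\rceil$ such that every point maximizing $c$ over $P$ also maximizes $\tilde c$.*

A *rounding* of a vector $c$ is a random integer vector $z$ with $\lfloor c\rfloor\le z\le\lceil c\rceil$ and $\mathbb E z=c$. The next lemma restates the known fact that the normal cones of a box-TDI polyhedron are box-integer [7].

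**Lemma 2.** *Let $P$ be a box-TDI relaxation and $c\in\mathbb Q^V$. Some rounding $z$ of $c$ satisfies $\mathbb E\,h(z)=h(c)$, and some rounding $z$ of $c$ satisfies $\mathbb E\,g(z)=g(c)$.*

*Proof.* Extend $c$ by zeros on the auxiliary coordinates, and let $p$ maximize $c$ over $P$. Let $D$ be the rational polytope of the objective vectors between $\lfloor c\rfloor$ and $\lceil c\rceil$ for which $p$ is optimal.

Let $a$ be a vertex of $D$. It lies in the relative interior of the normal cone of its optimal face, and that face contains $p$. The vector $\tilde a$ given by Theorem 1 lies in the same cone and agrees with $a$ on the integer coordinates of $a$. Thus $a\pm\varepsilon(\tilde a-a)\in D$ for small $\varepsilon>0$, and so $a=\tilde a$.

Hence $c$ is a convex combination of integer points of $D$, and the optimal value is a linear function on $D$. This proves the first statement. Applying it to $-c$ gives the second. □

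We call these an *$h$-rounding* and a *$g$-rounding* of $c$, respectively.

### 2.2 Graphs and hypergraphs

Graphs are simple and undirected. We denote by $G[T]$ the subgraph of $G$ induced by $T$, and by $\alpha(G)$ the largest size of a stable set of $G$. The *join* of vertex-disjoint graphs is obtained from their union by adding all edges between different graphs. A *hypergraph* is a nonempty family of nonempty sets of vertices, called *hyperedges*. A *vertex cover* is a set of vertices meeting every edge or hyperedge.

As in [1], we use graphs whose small subgraphs have much denser stable sets than the whole graph.

**Theorem 3 (Erdős [11]).** *For all positive integers $k$ and $q$, there are graphs $H$ with arbitrarily many vertices, with no circuit of length at most $k$, and with $\alpha(H)\le |V(H)|/q$.*

The same probabilistic method gives the following quantitative variant.

**Lemma 4.** *For all integers $N\ge k\ge2$, there is a graph $H$ with $N$ vertices such that $\alpha(H)\le k$ and*
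$$\alpha(H[Z])\ge \frac{|Z|}{30\ln N+3}\qquad\text{whenever }|Z|\le k.$$

*Proof.* If $k\le4\ln N$, take a complete graph. Otherwise, include each edge independently with probability $p=4\ln N/k$. The probability that there is a stable set of size $k+1$ is at most
$$N^{k+1}e^{-pk(k+1)/2}=N^{-(k+1)}<1/4.$$
Let $D=\lceil15\ln N\rceil$. A given set of $j\le k$ vertices spans at least $Dj$ edges with probability at most
$$\binom{\binom j2}{Dj}p^{Dj}\le\Big(\frac{ejp}{2D}\Big)^{Dj}\le\Big(\frac{2e}{15}\Big)^{Dj}\le N^{-15j}.$$
Since $\sum_{j\ge1}N^{-14j}<1/4$, some graph $H$ has $\alpha(H)\le k$ and average degree less than $2D$ in every nonempty subgraph with at most $k$ vertices. Turán's bound gives $\alpha(H[Z])\ge|Z|/(2D+1)$ for $|Z|\le k$. □

## 3 Box-TDIness and optimal values

In this section, $P$ is a box-TDI relaxation of an arbitrary family. We study first its maxima and then its minima. In both cases we apply Lemma 2 twice, halving the vector in between.

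### 3.1 Maxima

Fix $A\subseteq V$ and define
$$F(Z)=f(A\cup Z)-f(A)\qquad\text{for }Z\subseteq V\setminus A.$$
The function $F$ is nonnegative and nondecreasing, and
$$f(Z)-f(A)\le F(Z)\le f(Z).\tag{1}$$
We consider inequalities of the form
$$y(Z)\le\sigma+F(Z),\tag{2}$$
where $y$ is a real vector and $\sigma$ is a real number. A set $Z$ is *tight* for $(y,\sigma)$ if (2) holds with equality.

If $F$ is submodular and (2) holds for all sets, uncrossing produces new tight sets from old ones. The following weaker statement holds for every box-TDI relaxation.

**Lemma 5.** *Let $U\subseteq V\setminus A$. Suppose that $(y,\sigma)$ satisfies (2) for all $Z\subseteq U$ and that $U$ is tight. If a nonempty set $B\subsetneq U$ is a union of tight sets, then there is a tight set $Z\subsetneq U$ with $|Z|\ge|B|/2$.*

*Proof.* Write $B=Z_1\cup\dots\cup Z_r$ with each $Z_i$ tight and $r\ge2$, repeating a set if necessary. Let $\varepsilon=1/(r-1)$ and
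$$c=(1-\varepsilon)\chi^{A\cup U}+\varepsilon\sum_{i=1}^r\chi^{A\cup Z_i}.$$
The coefficients are nonnegative and sum to 2. The vector $c$ equals 2 on $A$, lies in $[1,2]$ on $B$, equals $1-\varepsilon$ on $U\setminus B$, and vanishes elsewhere.

Let $\ell=f(A)-\sigma$. For $Z\subseteq U$ we have $f(A\cup Z)\ge\ell+y(Z)$, with equality if and only if $Z$ is tight. By the subadditivity of $h$,
$$h(c)\le2\ell+\sum_{v\in U}c_vy_v.$$

Let $z$ be an $h$-rounding of $c$. Conditionally on $z$, take an $h$-rounding of $z/2$. The result is $\chi^{A\cup Z}$ for a random set $Z\subseteq U$, and its expectation is $c/2$. Therefore
$$\mathbb E\,f(A\cup Z)=\tfrac12h(c)\le\mathbb E\,[\ell+y(Z)].$$
It follows that every outcome $Z$ of positive probability is tight.

Choose $w\in U\setminus B$. As $c_w<1$, some outcome of $z$ has $z_w=0$. Conditionally on this outcome, $Z$ avoids $w$ and contains each element of $B$ with probability at least $1/2$. Hence some outcome $Z$ is as required. □

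The next theorem is our main tool. It concerns a set $W$ whose elements add little to $f(A)$ one at a time, but add more per element when taken in groups of moderate size. It shows that a comparable rate persists on all of $W$, however large $W$ is.

**Theorem 6.** *Let $W\subseteq V\setminus A$, let $t\ge1$ and $k\ge3t$ be integers, and let $0\le\eta<\xi$. Suppose that*

1. *$F(\{w\})\le\eta$ for all $w\in W$, and*
2. *$F(Z)\ge\xi|Z|$ for all $Z\subseteq W$ with $t<|Z|\le k$.*

*Then, with $\delta=2t/(k-2t)$,*
$$F(W)\ge\xi\Big(\frac{\xi-\eta}{\xi t}\Big)^{\delta}|W|-\xi t.$$

*Proof.* Call a subset of $W$ *small* if it has at most $t$ elements, and *large* otherwise. Let
$$\sigma_0=\xi-\eta,\qquad\sigma_1=\xi t,\qquad u(\sigma)=\xi(\sigma_0/\sigma)^\delta.$$
Then $0<\sigma_0\le\sigma_1$, and $u\le\xi$ on $[\sigma_0,\sigma_1]$. Let $\mathcal K$ be the compact set of pairs $(y,\sigma)\in\mathbb R^W\times[\sigma_0,\sigma_1]$ such that $\mathbf 0\le y\le u(\sigma)\mathbf 1$ and (2) holds for all small sets. We prove that
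$$y(U)<\sigma+F(U)\qquad\text{for every }(y,\sigma)\in\mathcal K\text{ and every large }U.\tag{3}$$
This implies the theorem. Indeed, $(u(\sigma_1)\mathbf 1,\sigma_1)$ belongs to $\mathcal K$, so (3) gives the bound when $W$ is large. When $W$ is small, the bound is nonpositive.

Suppose that (3) fails, and let $U$ be an inclusionwise minimal large set for which it fails. By the second assumption, $|U|>k$. Choose $(y,\sigma)\in\mathcal K$ maximizing $y(U)-\sigma$, so that $y(U)\ge\sigma+F(U)$. We may assume that $y$ vanishes outside $U$. Since $F$ is nondecreasing, a vector vanishing outside $U$ satisfies (2) for all small sets as soon as it does for the small subsets of $U$.

Let $B$ be the union of the small tight subsets of $U$. We first show that
$$|B|\le2t.\tag{4}$$
Otherwise, adding these sets one at a time gives a union $B'$ of small tight sets with $2t<|B'|\le3t<|U|$. Choose $w\in U\setminus B'$ and decrease $y_w$, possibly below zero, until $U$ is tight. The sets forming $B'$ remain tight, and all small sets still satisfy (2). By the minimality of $U$, all large proper subsets of $U$ satisfy (2) strictly. But Lemma 5 gives a tight proper subset of $U$ with at least $|B'|/2>t$ elements. This contradiction proves (4).

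Return to the maximizer $(y,\sigma)$. Every $v\in U\setminus B$ satisfies $y_v=u(\sigma)$, since otherwise $y_v$ could be increased. Such a $v$ exists by (4). The set $\{v\}$ is small and not tight, so the first assumption gives $u(\sigma)<\sigma+\eta$. As $u(\sigma_0)=\sigma_0+\eta$, we have $\sigma>\sigma_0$.

For $\lambda<1$ close to 1, define $\sigma'=\lambda\sigma$ and
$$y'_v=\begin{cases}\lambda y_v&\text{if }v\in B,\\ u(\sigma')=\lambda^{-\delta}u(\sigma)&\text{if }v\in U\setminus B,\\0&\text{otherwise.}\end{cases}$$
A small set $Z\subseteq U$ that is tight for $(y,\sigma)$ is contained in $B$, so $y'(Z)-\sigma'=\lambda F(Z)\le F(Z)$. The other small subsets of $U$ satisfy (2) by continuity. The bounds on $y'$ and $\sigma'$ also hold, hence $(y',\sigma')\in\mathcal K$.

Using (4) and $\lambda^{-\delta}-1\ge\delta(1-\lambda)$, we obtain
$$\begin{aligned}\big(y'(U)-\sigma'\big)-\big(y(U)-\sigma\big)&=(\lambda^{-\delta}-1)\,u(\sigma)\,|U\setminus B|-(1-\lambda)\,y(B)+(1-\lambda)\sigma\\&\ge(1-\lambda)\big(\delta(k-2t)\,u(\sigma)-2t\,u(\sigma)+\sigma\big)\\&=(1-\lambda)\sigma>0.\end{aligned}$$
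This contradicts the choice of $(y,\sigma)$ and proves (3). □

### 3.2 Minima

For hypergraphs, we need an inequality that holds when a single vertex is a feasible solution.

**Lemma 7.** *Suppose that the projection of $P$ contains $\chi^{\{o\}}$ for some $o\in V$. Let $R$ and $U$ be disjoint subsets of $V$ with $o\in R$ and $|U|\ge3$. Let $y\in\mathbb R^U$ be such that $s(Z)=y(Z)-g(R\cup Z)$ is nonnegative for all $Z\subseteq U$. Then*
$$(|U|-2)\,s(U)\le\sum_{w\in U}s(U\setminus\{w\}).$$

*Proof.* Let $j=|U|$ and
$$c=\frac1{j-1}\sum_{w\in U}\chi^{R\cup (U\setminus\{w\})}=\chi^U+\frac j{j-1}\chi^R.$$
By the superadditivity of $g$,
$$g(c)\ge y(U)-\frac1{j-1}\sum_{w\in U}s(U\setminus\{w\}).\tag{5}$$
Let $z$ be a $g$-rounding of $c$. It equals 1 on $U$ and takes values in $\{1,2\}$ on $R$. Moreover, $z_o=1$ with probability $(j-2)/(j-1)$.

Fix an outcome of $z$, and let $\chi^S$ be a $g$-rounding of $z/2$. Then $S\subseteq R\cup U$, and $g(S)\le g(R\cup(S\cap U))\le y(S\cap U)$. Hence
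$$g(z)=2\,\mathbb E\,g(S)\le y(U).$$
If $z_o=1$, then $S$ avoids $o$ with probability $1/2$, and in that case $g(S)=0$. For such an outcome $z$ we get the stronger bound $g(z)\le g(R\cup U)=y(U)-s(U)$. Averaging over $z$ yields
$$g(c)\le y(U)-\frac{j-2}{j-1}\,s(U).$$
Together with (5), this proves the lemma. □

## 4 Consequences for integrality gaps

We now apply Theorem 6 to graphs and Lemma 7 to hypergraphs.

### 4.1 Stable sets

The first assumption of Theorem 6 is obtained by taking a join.

**Lemma 8.** *Let $P$ be a relaxation of the stable sets of the join of $m$ copies of a graph $H$, and let $\eta\ge0$. One of the following holds:*

1. *some clique $K$ with $m$ vertices has $f(K)>\eta m$;*
2. *there are a clique $A$ with $|A|<m$ and a copy of $H$, with vertex set $W$ disjoint from $A$, such that $f(A\cup\{w\})-f(A)\le\eta$ for all $w\in W$.*

*Proof.* Start with $A=\emptyset$ and visit the copies in order. If the current copy has a vertex whose addition increases $f(A)$ by more than $\eta$, add it to $A$ and move to the next copy. If it has none, the second statement holds. If a vertex is added from every copy, the first statement holds. □

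**Theorem 9.** *For every sufficiently large $n$, there is a graph with $n$ vertices such that every box-TDI relaxation of its stable sets has binary gap greater than*
$$\rho=\Big\lfloor\Big(\frac n{40L^4}\Big)^{1/3}\Big\rfloor,\qquad\text{where }L=\lceil31\ln n\rceil.$$

*Proof.* Take $n$ large enough that $\rho\ge1$ and $L\ge30\ln n+3$. Set
$$t=2L\rho,\qquad m=2t,\qquad k=Lt,\qquad N=5L\rho k.$$
Then $mN=40L^4\rho^3\le n$. Let $H$ be the graph given by Lemma 4 for $N$ and $k$. Our graph is the join of $m$ copies of $H$, together with $n-mN$ isolated vertices. These vertices receive weight zero, so we regard their coordinates as auxiliary variables.

Suppose that a box-TDI relaxation has binary gap at most $\rho$. Let $\eta=1/(4L)$ and $\xi=1/(2L)$. Every clique $K$ satisfies $f(K)\le\rho=\eta m$. Hence the second statement of Lemma 8 holds for some $A$ and $W$, and $f(A)\le\rho$.

For $Z\subseteq W$ with $t<|Z|\le k$, inequality (1) and Lemma 4 give
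$$F(Z)\ge\frac{|Z|}L-\rho\ge\frac{|Z|}{2L}=\xi|Z|.$$
Thus Theorem 6 applies, with $\delta=2/(L-2)$ and $\xi t=\rho$. Since $2t\le n$,
$$\Big(\frac{\xi-\eta}{\xi t}\Big)^\delta=(2t)^{-\delta}\ge n^{-2/(L-2)}\ge e^{-1/15}>\frac12.$$
As $k>4$, it follows that
$$f(W)\ge F(W)\ge\frac N{4L}-\rho=\frac54\rho k-\rho>\rho k\ge\rho\,\alpha(H).$$
The weight vector $\chi^W$ contradicts the assumed gap. □

For an upper bound, it suffices to note that a relaxation used by Bazzi et al. [3] is box-TDI.

**Observation 10.** *The stable sets of every graph with $n$ vertices have a box-TDI relaxation with gap at most $2\sqrt n$.*

*Proof.* Remove stable sets of size greater than $\sqrt n$ as long as possible. Let $S_1,\dots,S_r$ be the removed sets and $R$ the set of remaining vertices. Then $r\le\sqrt n$, and
$$\{x:\mathbf 0\le x\le\mathbf 1,\ x(R)\le\lfloor\sqrt n\rfloor\}$$
is a relaxation. Its constraint matrix is totally unimodular, so it is box-TDI. For $c\ge\mathbf 0$, its optimum is at most $\sum_ic(S_i)+\sqrt n\max_vc_v$. This is at most $2\sqrt n$ times the maximum weight of a stable set. □

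### 4.2 Strengthening the edge relaxation

The relaxation of Observation 10 ignores the edge inequalities. Keeping them leads to a much larger gap.

A *sun* consists of a triangle $\{v_1,v_2,v_3\}$, its *center*, and a stable set $\{w_1,w_2,w_3\}$, where $w_i$ is adjacent to $v_j$ exactly when $i\ne j$. It is the standard example of a perfect graph that is not box-perfect; see [9].

**Theorem 11.** *Let $G=(V,E)$ be a graph of maximum degree $\Delta$ in which every triangle is the center of an induced sun. Let $P$ be a box-TDI relaxation of its stable sets whose projection lies in the edge relaxation. Then $f(V)\ge\Delta/18$.*

*Proof.* We first show that $f(T)\ge7/6$ for every triangle $T$. Take an induced sun with center $T$, labeled as above, and let $T_i=(T\setminus\{v_i\})\cup\{w_i\}$. Consider
$$c=\tfrac12\big(\chi^T+\chi^{\{w_1,v_2\}}+\chi^{\{w_1,v_3\}}\big)=\chi^{T_1}+\tfrac12\chi^{\{v_1\}}.$$
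Its only rounding takes the values $\chi^{T_1}$ and $\chi^{T_1\cup\{v_1\}}$ with equal probability. By Lemma 2 and the edge inequalities,
$$f(T_1)+f(T_1\cup\{v_1\})=2h(c)\le f(T)+2.$$
Since $\{v_1,w_1\}$ is stable, $f(T_1\cup\{v_1\})\ge2$. Hence $f(T_1)\le f(T)$, and the same holds for $T_2$ and $T_3$.

Now consider
$$c'=\tfrac12\sum_{i=1}^3\chi^{T_i}=\chi^T+\tfrac12\chi^{\{w_1,w_2,w_3\}}.$$
An $h$-rounding of $c'$ has the form $\chi^{T\cup Z}$, with $Z\subseteq\{w_1,w_2,w_3\}$ and $\mathbb E|Z|=3/2$. For $|Z|=0,1,2,3$, the set $T\cup Z$ contains a stable set of size $1,2,2,3$, respectively. Thus $f(T\cup Z)\ge1+|Z|/2$, and
$$\tfrac74\le h(c')\le\tfrac12\sum_{i=1}^3f(T_i)\le\tfrac32f(T).$$
This proves that $f(T)\ge7/6$.

Let $a$ be a vertex of degree $\Delta$, let $A=\{a\}$, and let $W$ be the neighborhood of $a$. Then $f(A)=1$ and $F(\{w\})=0$ for all $w\in W$. Two vertices of $W$ either are nonadjacent or form a triangle with $a$. Hence $F(Z)\ge1/6$ for every $Z\subseteq W$ with $|Z|\ge2$. Theorem 6, with $t=1$, $k=3$, $\eta=0$, and $\xi=1/18$, gives $F(W)\ge(\Delta-1)/18$. Therefore $f(V)\ge1+F(W)\ge\Delta/18$. □

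**Corollary 12.** *With probability tending to 1, the random graph $G(n,1/2)$ has the following property: every box-TDI relaxation of its stable sets whose projection lies in the edge relaxation has gap and binary gap $\Theta(n/\log n)$.*

*Proof.* Fix three vertices and $\lfloor(n-3)/3\rfloor$ disjoint triples of other vertices. Conditionally on the three vertices forming a triangle, each triple independently completes it to an induced sun with probability at least $2^{-12}$. By a union bound, the assumption of Theorem 11 holds with probability tending to 1.

With probability tending to 1, we also have $\Delta\ge n/3$, stability number $O(\log n)$, and chromatic number $O(n/\log n)$ [4]. Theorem 11 then gives the lower bound, with unit weights. For the upper bound, a relaxation satisfying $\mathbf 0\le x\le\mathbf 1$ has gap at most the chromatic number. □

### 4.3 Vertex covers of graphs

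The substitution $x\mapsto\mathbf 1-x$ preserves box-TDIness and exchanges stable sets with vertex covers. By [6], the polytope
$$\{x:\mathbf 0\le x\le\mathbf 1,\ x_u+x_v\ge1\text{ for all }uv\in E\}$$
is therefore a box-TDI relaxation of the vertex covers. Rounding up the coordinates that are at least $1/2$ shows that its gap is at most 2. This guarantee cannot be improved.

**Theorem 13.** *For every $\varepsilon>0$, there is a graph such that every box-TDI relaxation of its vertex covers has binary gap at least $2-\varepsilon$.*

*Proof.* Choose an integer $q\ge5$ with $2(q-1)/(q+4)\ge2-\varepsilon$. Set
$$t=q^2,\qquad\xi=\frac12-\frac1q,\qquad\eta=\frac12-\frac2q.$$
Choose $k\ge3t$ so large that the factor $((\xi-\eta)/(\xi t))^\delta$ in Theorem 6 is at least $1-1/q$. Let $H$ be given by Theorem 3 for $k$ and $q$, with $N\ge q^3$ vertices. Let $G$ be the join of $q$ copies of $H$.

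Take a box-TDI relaxation of the vertex covers of $G$, with minimum function $g$. Let $f$ refer to its image under $x\mapsto\mathbf 1-x$, so that $g(T)=|T|-f(T)$. Apply Lemma 8 to this image.

In the first case, a clique $K$ with $q$ vertices has $g(K)<q/2+2$. Every vertex cover contains at least $q-1$ vertices of $K$, so the binary gap is at least $2(q-1)/(q+4)$.

In the second case, $f(A)\le|A|<q$. Every $Z\subseteq W$ with $t<|Z|\le k$ induces a forest, so (1) gives $F(Z)\ge|Z|/2-q\ge\xi|Z|$. By Theorem 6,
$$f(W)\ge F(W)\ge\Big(\frac12-\frac1q\Big)\Big(1-\frac1q\Big)N-\frac{q^2}2\ge\Big(\frac12-\frac2q\Big)N.$$
Thus $g(W)\le(1/2+2/q)N$, while every vertex cover contains at least $(1-1/q)N$ vertices of $W$. Again, the binary gap is at least $2(q-1)/(q+4)$. □

### 4.4 Vertex covers of hypergraphs

For a 3-uniform hypergraph, the relaxation with one covering inequality per hyperedge has gap at most 3. Box-TDI relaxations offer no constant guarantee.

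In both constructions below, a vertex $o$ belongs to every hyperedge. Then $\{o\}$ is a vertex cover, so Lemma 7 applies and $g(T)\le1$ for all $T$. If $T$ contains no hyperedge, its complement is a vertex cover and $g(T)=0$. Finally, if the binary gap is at most $\rho$, then $g(T)\ge1/\rho$ for every hyperedge $T$.

**Theorem 14.** *For every positive integer $\rho$, there is a 3-uniform hypergraph such that every box-TDI relaxation of its vertex covers has binary gap greater than $\rho$.*

*Proof.* Let $J=4\rho$. By Ramsey's theorem, there is an integer $N$ with the following property. Whenever the subsets of $\{1,\dots,N\}$ are colored with $J^2+1$ colors, there is a set $X$ of size $J$ in which subsets of equal size have equal colors.

Take the hyperedges $\{o,v,w\}$ for $1\le v<w\le N$, and suppose that a box-TDI relaxation has binary gap at most $\rho$. Color each $Z\subseteq\{1,\dots,N\}$ by $\lfloor J^2g(\{o\}\cup Z)\rfloor$, and let $X$ be as above. Define
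$$\xi=\max\Big\{\frac{g(\{o\}\cup Z)}{|Z|}:\emptyset\ne Z\subseteq X\Big\}.$$
Then $\xi\ge1/(2\rho)$, and the maximum is attained by a set of some size $j_0\ge2$.

For $Z\subseteq X$, the number $s(Z)=\xi|Z|-g(\{o\}\cup Z)$ is nonnegative. Let $s_j$ be its maximum over the subsets of size $j$. By the choice of $X$, we have $s_{j_0}<1/J^2$. Lemma 7, with $R=\{o\}$ and $y=\xi\mathbf 1$, gives $s_j\le\frac j{j-2}s_{j-1}$ for $3\le j\le J$. Hence
$$s_J\le\frac{J(J-1)}{j_0(j_0-1)}\,s_{j_0}<\frac12.$$
It follows that $g(\{o\}\cup X)=\xi J-s_J>3/2$, which contradicts $g(\{o\}\cup X)\le1$. □

With larger hyperedges, the losses on different triples multiply.

**Theorem 15.** *For every $r\ge1$, there is a hypergraph with $3r+1$ vertices such that every box-TDI relaxation of its vertex covers has binary gap at least $(3/2)^r$.*

*Proof.* Let $V$ consist of $o$ and of disjoint triples $U_1,\dots,U_r$. The hyperedges are the sets formed by $o$ and exactly two vertices of each triple. Fix a box-TDI relaxation.

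For $0\le i\le r$, let $\mathcal T_i$ be the family of sets formed by $o$, all of $U_1,\dots,U_i$, and exactly two vertices of each remaining triple. Let $\gamma_i=\min\{g(T):T\in\mathcal T_i\}$. We show that $\gamma_i\ge\frac32\gamma_{i-1}$ for $i\ge1$.

Let $T\in\mathcal T_i$. For $w\in U_i$, set $b_w=g(T\setminus\{w\})$, and let $\beta=\frac12\sum_{w\in U_i}b_w$. Each $T\setminus\{w\}$ belongs to $\mathcal T_{i-1}$, so $\beta\ge\frac32\gamma_{i-1}$. It suffices to prove that $g(T)\ge\beta$.

Suppose that $g(T)<\beta$. Then $y_w=\beta-b_w$ is positive for every $w\in U_i$, because $b_w\le g(T)$. Moreover, $y(U_i)=\beta$ and $y(U_i\setminus\{w\})=b_w$. Let $R=T\setminus U_i$, and let $s(Z)=y(Z)-g(R\cup Z)$ for $Z\subseteq U_i$. Then:

- if $|Z|\le1$, the set $R\cup Z$ contains no hyperedge, so $s(Z)\ge0$;
- if $|Z|=2$, then $s(Z)=0$;
- $s(U_i)=\beta-g(T)>0$.

This contradicts Lemma 7.

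Therefore $(3/2)^r\gamma_0\le\gamma_r=g(V)\le1$. Some hyperedge $T$ thus has $g(T)\le(2/3)^r$, although every vertex cover meets $T$. □

An exponential gap can always be achieved.

**Observation 16.** *The vertex covers of every hypergraph with $n$ vertices have a box-TDI relaxation with gap at most $n2^n$.*

*Proof.* Let $M\le2^n$ be the number of hyperedges. Let $p(T)$ be the number of hyperedges contained in $T$, divided by $M$. The function $p$ is supermodular and $p(\emptyset)=0$, so
$$\{x:\mathbf 0\le x\le\mathbf 1,\ x(T)\ge p(T)\text{ for all }T\subseteq V\}$$
is box-TDI [15, Chapter 44]. It is a relaxation, since $p\le1$ and every vertex cover meets every set $T$ with $p(T)>0$.

If $x$ belongs to this polytope, then $x(T)\ge1/M$ for every hyperedge $T$. Hence $\{v:x_v\ge1/(nM)\}$ is a vertex cover. For $c\ge\mathbf 0$, its weight is at most $nM\,c^\top x$. □

Adding isolated vertices to the hypergraphs of Theorem 15 gives the following.

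**Corollary 17.** *Over hypergraphs with $n$ vertices, the best worst-case gap of box-TDI relaxations of vertex covers is $2^{\Theta(n)}$.*

## Conclusion

The edge relaxation has the best worst-case gap of any box-TDI relaxation for vertex covers of graphs, and no constant guarantee survives for 3-uniform hypergraphs. For stable sets, the best worst-case gap lies between $n^{1/3-o(1)}$ and $2\sqrt n$, and its exponent remains open. The proof of Theorem 14 relies on Ramsey's theorem and gives only slow growth. It would be interesting to know whether 3-uniform hypergraphs also force a polynomial gap.

## References

1. Arora, S., Bollobás, B., Lovász, L., Tourlakis, I.: Proving integrality gaps without knowing the linear program. Theory of Computing **2**, 19–51 (2006)
2. Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N., Roughgarden, T.: Sketching valuation functions. In: Proceedings of SODA 2012, pp. 1025–1035 (2012)
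3. Bazzi, A., Fiorini, S., Pokutta, S., Svensson, O.: No small linear program approximates vertex cover within a factor $2-\varepsilon$. Mathematics of Operations Research **44**(1), 147–172 (2019)
4. Bollobás, B.: Random Graphs, 2nd edn. Cambridge University Press (2001)
5. Chervet, P., Grappe, R.: A weak box-perfect graph theorem. Journal of Combinatorial Theory, Series B **169**, 367–372 (2024)
6. Chervet, P., Grappe, R., Lacroix, M., Pisanu, F., Wolfler Calvo, R.: Hard problems on box-totally dual integral polyhedra. Discrete Optimization **50**, 100810 (2023)
7. Chervet, P., Grappe, R., Robert, L.-H.: Box-total dual integrality, box-integrality, and equimodular matrices. Mathematical Programming **188**(1), 319–349 (2021)
8. Cook, W.J.: On box totally dual integral polyhedra. Mathematical Programming **34**(1), 48–61 (1986)
9. Ding, G., Zang, W., Zhao, Q.: On box-perfect graphs. Journal of Combinatorial Theory, Series B **128**, 17–46 (2018)
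10. Dvořák, Z., Ossona de Mendez, P., Wu, H.: 1-subdivisions, the fractional chromatic number and the Hall ratio. Combinatorica **40**, 759–774 (2020)
11. Erdős, P.: Graph theory and probability. Canadian Journal of Mathematics **11**, 34–38 (1959)
12. Lancini, E., Pisanu, F.: A horizon tour of box-total dual integrality. Computer Science Review **61**, 100928 (2026)
13. Rodríguez-Heck, E., Stickler, K., Walter, M., Weltge, S.: Persistency of linear programming relaxations for the stable set problem. Mathematical Programming **192**, 387–407 (2022)
14. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
15. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
16. Steiner, R.: Fractional chromatic number vs. Hall ratio. arXiv:2411.16465 (2024)
17. Graphs with large fractional chromatic number and tiny Hall ratio. Preprint, arXiv:2612.18967 (2026)
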